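# Exact Penalty Representation with Polynomial Parameters for Randomly Perturbed Problems with Nonlinear Equality Constraints

Claude

*Autonomous unpublished manuscript*

We consider a nonconvex program with nonlinear equality and inequality constraints, bounded $C^{1,1}$ data and a bounded feasible set. Independent uniform noise of size $\delta$ is added to all linear coefficients and right-hand sides. We prove that, with probability at least $1-\eta$, either the problem is infeasible or its global solution is unique and satisfies linear independence and strict complementarity with inverse polynomial margins. In the latter case its Lagrange multiplier supports an exact penalty representation with polynomial parameters, for the quadratic augmenting function and for a class of barrier and noncoercive ones. The polynomials are in the numbers of variables and constraints, the data bounds, $1/\delta$ and $1/\eta$, and their degrees are absolute constants. No constraint qualification or second-order condition is assumed. If the constraint gradients are left unperturbed, the bound can be exponential.

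*Key words:* nonlinear augmented Lagrangian; exact penalty representation; equality constraints; smoothed analysis

*MSC2020 subject classification:* 90C30, 90C46, 90C26, 90C31

## 1. Introduction

Augmented Lagrangians remove the duality gap of a nonconvex problem as the penalty parameter tends to infinity (Rockafellar [14], Rockafellar and Wets [15]). An exact penalty representation means that a finite parameter already does so. Dolgopolik [7] showed that dual attainment is necessary for a primal-dual method to keep its multipliers and penalty parameters bounded.

Wang, Yang, and Yang [19] treated the zero duality gap and exactness together, for a class of nonlinear augmenting penalty functions that contains barrier and noncoercive ones. Their criteria are necessary and sufficient, but are stated in terms of the perturbation function. Criteria in terms of the data usually require a constraint qualification and a second-order condition (Shapiro and Sun [16]). This leaves two questions. Does a typical problem have an exact penalty representation, and how large must the parameter be?

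Earlier work approaches these questions from two sides. One is genericity. Spingarn and Rockafellar [18] and Drusvyatskiy et al. [8] showed that almost all perturbations of sufficiently smooth or semialgebraic problems are nondegenerate. Quantitative forms of this principle depend on covering numbers or algebraic degrees (Yomdin [20], Bürgisser et al. [3]), which here are exponential in the dimension. Bolte et al. [2] exhibited exponentially many singular perturbations for quadratic constraints, and asked which probabilistic assumptions would distribute them favorably.

The other is smoothed analysis (Spielman and Teng [17]). Polynomial conditioning is known for perturbed linear programs (Dunagan et al. [9]) and for linear problems in binary variables (Beier and Vöcking [1]; see also Friedlander [10]). Cortild and Cartis [6] study the smoothed iteration complexity of continuous optimization methods. We know of no published bound, polynomial in the dimension, for exact penalty parameters under nonlinear equality constraints.

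Equalities are the central difficulty. Exactness of the nonsmooth penalty is equivalent to calmness (Burke [4]). For inequalities, the optimal value is monotone in the right-hand sides, so calmness is typical (Clarke [5]). For equalities there is no monotonicity. A system may have exponentially many roots and near-roots, and one near-root with a good objective value can destroy exactness.

We obtain polynomial bounds nevertheless. Theorem 1 gives a Hölder modulus of lower semicontinuity for the perturbation function, with an absolute exponent. Theorem 2 improves it to calmness. Theorem 3 gives nondegeneracy of the global solution and exactness of differentiable augmenting functions. The main device is to rotate constraints about a hyperplane through a near-root. This preserves the near-root while changing its Jacobian.

Section 2 introduces the problem and §3 collects elementary estimates. Section 4 treats the duality gap. Sections 5 and 6 treat exact penalty representations for nonsmooth and differentiable augmenting functions, respectively.

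## 2. The perturbed problem and its augmented Lagrangian

Let $|\cdot|$ be the Euclidean norm, and let $B_t$ be the closed ball of radius $t$ about $0\in\mathbb R^n$. Given functions $g_0,\dots,g_m$, put

$$F_0(x)=g_0(x)+\langle c_0,x\rangle,\qquad F_i(x)=g_i(x)+\langle c_i,x\rangle-b_i\quad(1\le i\le m).$$

The coefficients $\theta=(c_{ij},b_i)$ are independent and uniform on $[-\delta,\delta]$, where $0<\delta\le1$. For $1\le q\le\min\{m,n\}$, consider

$$(P_\theta)\qquad \min_{x\in B_2}F_0(x)\quad\text{s.t.}\quad F_i(x)=0\ \ (1\le i\le q),\qquad F_i(x)\le0\ \ (q<i\le m).$$

Its optimal value is $V$. Throughout, we assume the following for all $\theta$ in the cube, with some $L\ge1$.

**(H1)** On $B_3$, each $|F_i|$ and $|\nabla F_i|$ is at most $L$, and $\nabla F_i$ is $L$-Lipschitz $(0\le i\le m)$.

**(H2)** Every point of $B_3$ that satisfies the $m$ constraints lies in $B_1$.

Other radii reduce to these by scaling. For small $\delta$, (H2) holds if one constraint is $|x|^2\le1/4$.

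Call $(y,u)\in B_2\times\mathbb R^m$ *admissible* if $F_i(y)=u_i$ for $i\le q$ and $F_i(y)\le u_i$ for $i>q$. As in [19], an augmenting penalty function $\rho$ with domain $U(r)$ defines

$$l(y,v,r)=\inf\{F_0(y)+\rho(u,v,r)\mid u\in U(r),\ (y,u)\text{ admissible}\}.$$

**Definition 1** ([19, Definition 4]). A vector $\bar v$ *supports an exact penalty representation* with threshold $\bar r$ if, for all $r\ge\bar r$, the function $l(\cdot,\bar v,r)$ has the same infimum and minimizers as $(P_\theta)$.

Fix $\eta\in(0,1/2]$ and let $N=\max\{n,m,L,1/\delta,1/\eta\}$. The letter $C$ denotes absolute constants, which may change from line to line. We write $a\lesssim b$ for $a\le N^Cb$. Thus $a\gtrsim1$ means that $a$ is at least inverse polynomial. All thresholds chosen below are deterministic. All events are projections of Borel sets, hence measurable.

Let $H=(F_1,\dots,F_q)$. Let $A(y)$ be its Jacobian, with singular values $\sigma_1(y)\le\dots\le\sigma_q(y)$, and put $\sigma_k=+\infty$ for $k>q$. For $R\subseteq\{1,\dots,q\}$, let $H_{-R}$ and $A_{-R}$ be obtained by deleting the rows in $R$, and set

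$$M_R=\{y\in B_3\mid H_{-R}(y)=0\}.$$

A matrix with no rows has least singular value $+\infty$. We abbreviate $R=\{i\}$ to $i$. Primes refer to a second parameter $\theta'$.

## 3. Elementary estimates and an example

We use the one-dimensional maximal inequality in the following form. If $w$ is monotone on $\mathbb R$ with total variation $T$, then

$$|w(t')-w(t)|\le\Lambda|t'-t|\quad\text{for all }t',$$

except for $t$ in a set of measure at most $2T/\Lambda$.

Part (i) below is a quantitative form of Clarke's observation. Part (ii) is a continuous version of the isolation lemma [13, 1].

**Proposition 1.** *Let $Y\subseteq B_3$ be compact, and let $\psi,g$ be continuous on $Y$.*

*(i) If $\psi\ge-L$ and $b$ is uniform on $[-\delta,\delta]$, then with probability at least $1-2L/(K\delta)$,*

$$\min\{L,\ \inf_{y\in Y,\,g(y)\le b}\psi(y)\}=\min\{L,\ \inf_Y[\psi+K(g-b)^+]\}.$$

*(ii) If $Y\neq\emptyset$, then with probability at least $1-\eta$ over $c_0$, the function $\Psi=\psi+\langle c_0,\cdot\rangle$ has a minimizer $\bar x$ on $Y$ with*

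$$\Psi(y)\ge\Psi(\bar x)+\kappa|y-\bar x|^2\quad(y\in Y),\qquad \kappa=\delta\eta/(12n^2).$$

*Proof.* (i) The left side $w(b)$ is monotone with values in $[-L,L]$. Outside a set of measure $4L/K$, every $y\in Y$ satisfies $\psi(y)\ge w(b+t)\ge w(b)-Kt$, where $t=(g(y)-b)^+$. The other inequality is immediate.

(ii) Vary only $t=c_{0j}$. The minimum $w(t)$ of $\Psi$ is concave, and its right derivative $w'$ takes values in $[-3,3]$. Let $\Lambda=6n/(\delta\eta)$. The maximal inequality for $w'$ gives, except with probability $\eta/n$,

$$\Psi(y)\ge w(t+\zeta)-\zeta y_j\ge w(t)+\zeta(w'(t)-y_j)-\Lambda\zeta^2/2\qquad(\zeta\in\mathbb R).$$

Maximizing over $\zeta$ yields $\Psi(y)\ge\min\Psi+(y_j-w'(t))^2/(2\Lambda)$. Now average over $j$. □

Fix a column $j$, a set $R\subseteq\{0,\dots,m\}$ of rows and $\xi\in\mathbb R$. The *pivot* by $\gamma\in\mathbb R^R$ replaces $F_i(y)$ by

$$F_i(y)+\gamma_i(y_j-\xi),\qquad i\in R.$$

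Up to an irrelevant constant in $F_0$, this is a change of $\theta$. It leaves all function values on the hyperplane $y_j=\xi$ unchanged.

**Proposition 2.** *Let $|R|\le30$. Suppose that each $\theta$ in an event $\mathcal B$ is assigned a set $T(\theta)\subseteq[-4,4]$ of measure at least $h$, measurably in $(\theta,\xi)$. Put $\mathcal B_\xi=\{\theta\in\mathcal B\mid\xi\in T(\theta)\}$. Suppose that, for every $\xi$ and every $\theta\in\mathcal B_\xi$, the set of $\gamma$ whose pivot carries $\theta$ into $\mathcal B_\xi$ has measure at most $\omega$. Then $\Pr(\mathcal B)\lesssim\omega/h$.*

*Proof.* Fix all coefficients except $c_{ij}$ and $b_i$, $i\in R$. By Fubini's theorem, $h\operatorname{vol}(\mathcal B)\le\int\operatorname{vol}(\mathcal B_\xi)\,d\xi$. The substitution $b_i\mapsto b_i-\xi c_{ij}$ preserves volume, and the new variables lie in $[-5,5]$. Fixing them leaves exactly the freedom of a pivot. Hence $\operatorname{vol}(\mathcal B_\xi)\le10^{|R|}\omega$. The density of the free coefficients is $\lesssim1$. □

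Every $k$-dimensional subspace of $\mathbb R^d$ has a set $R$ of $k$ coordinates such that

$$|z|\le d\,|z_R|\quad\text{on the subspace.}\tag{1}$$

To see this, choose a largest $k\times k$ minor of a basis matrix and apply Cramer's rule.

**Proposition 3.** *Let $A=A(y)$ and $1\le k\le q$.*

*(i) If $\sigma_k(y)\le s$, there are $k$ rows $R$ and a column $j$ with two properties. For every $\gamma\in\mathbb R^R$ there is $\mu\in\mathbb R^q$ with*

$$\mu_R=\gamma,\qquad|\mu|\le q|\gamma|,\qquad|A^T\mu|\le s|\mu|.$$

*There is also a unit vector $z$ with $|Az|\le s$ and $|z_j|\ge n^{-1/2}$.*

*(ii) If $\sigma_{k+1}(y)\ge s$, there are $k$ rows $R$ such that $A_{-R}$ has least singular value at least $s/q$.*

*(iii) Let $y\in B_{5/2}$, $s\le1$ and $\sigma_2(y)\ge s$. Suppose that $|H(y)|\le N^{-C}s^2$ for a sufficiently large $C$. Then, for a row $i$ as in (ii), $M_i$ contains an arc of diameter $\gtrsim s$ lying within distance $s$ of $y$. This arc contains a point $y_1$ with*

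$$|y_1-y|\lesssim|H(y)|/s,\qquad|F_i(y_1)|\lesssim|H(y)|.$$

*Proof.* For (i), apply (1) to the span of the left singular vectors for $\sigma_1,\dots,\sigma_k$. Let $z$ be a right singular vector for $\sigma_1$.

For (ii), let $Y$ be the span of the right singular vectors for $\sigma_{k+1},\dots,\sigma_q$. Applying (1) to $AY$ gives a set $R$ with

$$s|d|\le|Ad|\le q|A_{-R}d|\qquad(d\in Y).\tag{2}$$

For (iii), choose a unit vector $z\in\ker A_{-i}$. Let $h=N^{-C'}s$, with $C'$ large and $C$ larger still. For $|t|\le h$, the map

$$d\mapsto d-(A_{-i}|_Y)^{-1}H_{-i}(y+tz+d)$$

is a contraction of $\{d\in Y\mid|d|\le h/4\}$. Its fixed point $d(t)$ is continuous in $t$ and satisfies $|d(t)|\lesssim(|H(y)|+t^2)/s$. The required arc is $y+tz+d(t)$.

Put $y_1=y+d$, where $d=d(0)$. Since $H_{-i}(y_1)=0$, we have $|A_{-i}d|\lesssim|H(y)|+|d|^2$. By (2), the same bound holds for $|Ad|$. Therefore $|H(y_1)|\lesssim|H(y)|+|d|^2\lesssim|H(y)|$. □

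**Example 1.** The constraint gradients must be perturbed. Let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$. Let $\delta\le1/4$, and minimize $x_n+\langle c_0,x\rangle$ subject to

$$x_i^2-1=b_i\ \ (i<n),\qquad \sum_{i<n}2^{-i}\chi(x_i)+2^{1-n}x_n-\tfrac12=b_n,\qquad x_n^2-4\le b_{n+1}.$$

After scaling by $3\sqrt n$, (H1) and (H2) hold with polynomial $L$. The problem is feasible and has finitely many feasible points. Almost surely the inequality is inactive at all of them.

Decreasing $x_n$ by a small $t$ lowers the objective by at least $3t/4$ and creates a violation of only $2^{1-n}t$. Thus the exact $\ell_1$ penalty parameter and the multiplier are both at least $3\cdot2^{n-3}$ in size.

## 4. A polynomial bound on the duality gap

We first absorb the inequalities into the objective. Put $K_0=8Lm/(\delta\eta)$ and

$$p(y)=F_0(y)+K_0\sum_{i>q}F_i(y)^++K_0\operatorname{dist}(y,B_2),$$

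$$W=\min\{L,\ \inf\{p(y)\mid y\in B_3,\ H(y)=0\}\}.$$

The function $p$ does not involve the coefficients of $H$, and its Lipschitz constant is $\lesssim1$. Also $p\ge-L$ on $B_3$, and $p>3L$ outside $B_{5/2}$.

Apply Proposition 1(i) to the inequalities one at a time. By (H2),

$$\Pr\big((P_\theta)\text{ is feasible and }W\ne V\big)\le\eta.\tag{3}$$

The first lemma treats a single equation. Connectedness takes the place of monotonicity.

**Lemma 1.** *Let $0<h\le1$ and $K\ge1$. The probability that there are a row $i\le q$, a connected set $S\subseteq M_i$ of diameter at least $h$ and a point $y\in S$ with*

$$\sup_Sp+K|F_i(y)|<W\tag{4}$$

*is $\lesssim1/(h\sqrt K)$.*

*Proof.* By (4), $F_i$ has no zero on $S$. We fix $i$ and assume that $F_i>0$ on $S$; the other sign is symmetric. Put $u=F_i(y)$ and $t=h/\sqrt K$.

*Case 1: $\sup_SF_i>t$.* Vary only $b_i$. If $b_i'\in[b_i+u,b_i+t]$, then $F_i'$ has a zero in $S$. Hence

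$$W(b_i')\le\sup_Sp<W(b_i)-Ku.$$

Consider the values $b_i$ of this case that lie in a window of length $t$. They are covered by their intervals $[b_i,b_i+u]$. Along any finite disjoint subfamily, taken from left to right, the last inequality telescopes to $K\sum u\le2L$. For the final interval we use (4) and $p\ge-L$.

By Vitali's covering lemma, these values have measure at most $10L/K$ in each window. This case therefore has probability $\lesssim1/(Kt)$.

*Case 2: $\sup_SF_i\le t$.* Put $h'=h/(4\sqrt n)$. For a column $j$, let $T(\theta)$ consist of the $\xi$ for which such a set $S$ has points on both sides of the hyperplane $y_j=\xi$, at distance at least $h'$ from it. For some $j$, this set has measure at least $h'$.

Suppose that $\theta,\theta'\in\mathcal B_\xi$ differ by a pivot of row $i$ with $|\gamma|>t/h'$. Then $F_i'$ changes sign on $S$, so $W'\le\sup_Sp<W$. By symmetry $W<W'$, a contradiction. Proposition 2 bounds the probability of this case by $N^Ct/h^2$.

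Both bounds are $\lesssim1/(h\sqrt K)$. □

To use Lemma 1, we need a near-root at which $q-1$ of the equations are regular. We find one by rewarding large singular values.

**Lemma 2.** *For $0<s\le1$, with probability at least $1-N^Cs^{1/4}$,*

$$p(y)+s^{-5/2}|H(y)|\ge W-N^Cs^{1/5}\qquad(y\in B_3).$$

*Proof.* We may assume that $s$ is below a sufficiently large negative power of $N$. Define

$$\Delta(y)=\log\det\big(I+s^{-2}A(y)A(y)^T\big).$$

Then $0\le\Delta\lesssim\log(2/s)$. Since $\log(1+\sigma^2/s^2)$ is $1/s$-Lipschitz in $\sigma$, the Lipschitz constant of $\Delta$ is $\lesssim1/s$.

Let $K=s^{-5/2}$, $h=s^{7/4}$ and $\epsilon=N^{C_1}s^{1/4}$, with $C_1$ chosen below. Put

$$U=\min_{B_3}\,(p+K|H|-\epsilon\Delta).$$

If $U\ge W$, the assertion holds. So suppose that $U<W$. Every minimizer $y$ then satisfies $p(y)+K|H(y)|\le2L$. Hence $y\in B_{5/2}$ and $|H(y)|\le3L/K$.

*Step 1. The probability that $U<W$ and some minimizer has $\sigma_2(y)\le s$ is $\lesssim s^{1/4}$.*

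By a union bound, fix the two rows $R$ and the column $j$ of Proposition 3(i). Let $T(\theta)$ consist of the $\xi$ within $h$ of $y_j$ for such a minimizer $y$.

Given $\xi$, move to $\tilde y=y+tz$ with $\tilde y_j=\xi$ and $|t|\le\sqrt n\,h$. The function defining $U$ increases by at most

$$N^C\big(h+K(sh+h^2)\big)+N^C\epsilon h/s.$$

Since $Ksh=s^{1/4}$ and $h/s=s^{3/4}$, this is at most $\epsilon$ when $C_1$ is large and $s$ is small. At $\tilde y$, the bounds of Proposition 3(i) hold with $2s$ in place of $s$.

A pivot by $\gamma$ preserves $p(\tilde y)$ and $H(\tilde y)$. It adds $\gamma$, extended by zeros, to column $j$ of $A(\tilde y)$. Denote that column by $a$ and the remaining columns by $\hat A$. Put $Q=s^2I+\hat A\hat A^T$. As a function of $a$,

$$\Delta(\tilde y)=\text{const}+\log(1+a^TQ^{-1}a).$$

From $|A(\tilde y)z|\le2s$ we obtain, for every $\mu$,

$$|a^T\mu|\le\sqrt n\,(2s|\mu|+|\hat A^T\mu|)\le(5n\,\mu^TQ\mu)^{1/2}.$$

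Thus $a^TQ^{-1}a\le5n$. On the other hand, the vector $\mu$ with $\mu_R=\gamma$ in Proposition 3(i) gives

$$\gamma^TQ^{-1}\gamma\ge\frac{(\mu^T\gamma)^2}{\mu^TQ\mu}\ge\frac{|\gamma|^2}{5q^2s^2}.$$

Consequently, if $|\gamma|\ge N^Cs$, the pivot increases $\Delta(\tilde y)$ by at least $2$, and $U'\le U-\epsilon$. If both parameters were in $\mathcal B_\xi$, symmetry would also give $U\le U'-\epsilon$.

Proposition 2 therefore applies with $\omega\lesssim s^2$. It bounds the probability by $N^Cs^2/h=N^Cs^{1/4}$.

*Step 2.* Suppose that a minimizer has $\sigma_2(y)>s$. Proposition 3(iii) gives an arc $S\subseteq M_i$ of diameter $\gtrsim s$ and a point $y_1\in S$ with

$$\sup_Sp\le p(y)+N^Cs,\qquad|F_i(y_1)|\le N^{C_2}|H(y)|.$$

Apply Lemma 1 with parameter $KN^{-C_2}$. Except with probability $\lesssim1/(s\sqrt K)=s^{1/4}$, we get $p(y)+K|H(y)|\ge W-N^Cs$. Hence

$$U\ge W-N^Cs-\epsilon\Delta(y)\ge W-N^Cs^{1/5}.$$

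Since $\Delta\ge0$, the assertion follows. □

**Theorem 1.** *Under (H1) and (H2), there is $K_1\lesssim1$ such that the following holds with probability at least $1-3\eta$. Either $(P_\theta)$ is infeasible, or $W=V$ and $(P_\theta)$ has a unique solution $\bar x$, with*

$$p(y)+K_1|H(y)|^{1/15}\ge V+\kappa|y-\bar x|^2\qquad(y\in B_3).\tag{5}$$

*Proof.* Apply Lemma 2 at $s=2^{-k}s_0$, $k\ge0$. Choose $s_0\gtrsim1$ so that the failure probabilities sum to at most $\eta$.

If $0<|H(y)|\le s_0^3$, choose $s$ in this sequence with $s/2<|H(y)|^{1/3}\le s$. This gives

$$p(y)\ge W-N^C|H(y)|^{1/15}.$$

The same inequality holds when $H(y)=0$, by the definition of $W$. It holds when $|H(y)|>s_0^3$ because $p\ge W-2L$.

By (3), we may assume that $W=V$. Then every solution of $(P_\theta)$ minimizes $p+K_1|H|^{1/15}$. Apply Proposition 1(ii) to this function. □

**Remark 1.** The proof uses only boundedness and Lipschitz continuity of the objective and the inequality constraints.

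## 5. Exact penalty representation for the sharp Lagrangian

Call $\theta$ *regular* if the second alternative of Theorem 1 holds. For regular $\theta,\theta'$, evaluate each inequality (5) at the other solution and add. This gives

$$|\bar x-\bar x'|\lesssim\|\theta-\theta'\|_\infty^{1/30}.\tag{6}$$

We first show that only boundedly many singular values at $\bar x$ can be small.

**Lemma 3.** *For $0<s\le1$, $\Pr(\theta\text{ is regular and }\sigma_{30}(\bar x)\le s)\lesssim s$.*

*Proof.* We may assume that $q\ge30$ and that $s$ is small. Fix the $30$ rows $R$ and the column $j$ of Proposition 3(i). There are polynomially many choices. Put $T(\theta)=[\bar x_j-s,\bar x_j+s]$.

For $\theta\in\mathcal B_\xi$, moving along $z$ gives a point $\tilde x$ with $\tilde x_j=\xi$ and

$$|\tilde x-\bar x|\lesssim s,\qquad p(\tilde x)\le V+N^Cs,\qquad|H(\tilde x)|\lesssim s^2.$$

Let $\theta'\in\mathcal B_\xi$ be its pivot by $\gamma$. The values at $\tilde x$ are unchanged, so (5) for $\theta'$ yields

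$$\kappa|\tilde x-\bar x'|^2\le V-V'+N^Cs^{2/15}.$$

Adding the symmetric inequality gives $|\bar x-\bar x'|\lesssim s^{1/15}$.

Take the vector $\mu$ with $\mu_R=\gamma$ for $\theta$, and the vector $z'$ for $\theta'$. Then

$$|\gamma|^2|z_j'|=|\mu^T(A'(\bar x')-A(\bar x'))z'|\lesssim|\gamma|\,(s+|\bar x-\bar x'|).$$

Thus $|\gamma|\lesssim s^{1/15}$. Proposition 2 applies with $\omega\lesssim s^2$ and $h=s$. □

The next lemma is a dimension count on a small piece of $M_R$. Estimate (6) allows us to work on one piece, rather than sum over exponentially many.

**Lemma 4.** *For each $\ell\gtrsim1$ there is $s\gtrsim1$ such that the following event has probability at most $\eta$. The parameter $\theta$ is regular and, for some $R$ with $1\le|R|<30$:*

*(a) $A_{-R}(\bar x)$ has least singular value at least $\ell$;*

*(b) $\sigma_{|R|}(\bar x)\le s$;*

*(c) if $|R|=1$, then $p$ has a local minimizer on $M_R$ within distance $s$ of $\bar x$.*

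*Proof.* Fix $R$ and take $s\le\ell/2$. By (b), there is an $|R|$-dimensional space of vectors $\mu$ with $|A(\bar x)^T\mu|\le s|\mu|$. On this space, (a) gives

$$\ell|\mu_{-R}|\le s|\mu|+N^C|\mu_R|,$$

and hence $|\mu|\lesssim|\mu_R|$. We may therefore prescribe $\mu_R$ to be any coordinate vector. It follows that

$$\operatorname{dist}\big(\nabla F_i(\bar x),\ \text{row space of }A_{-R}(\bar x)\big)\lesssim s\qquad(i\in R).\tag{7}$$

Let $Z$ consist of two elements of $R$ if $|R|\ge2$, and let $Z=\{0,i\}$ if $R=\{i\}$. Fix all coefficients except the vectors $c_i$, $i\in Z$. This fixes $M_R$. Partition the range of these two vectors into cubes of side $a$. Consider one cube that meets the event, and let $x^0$ be the solution at one parameter of the event in it.

The kernel of $A_{-R}(x^0)$ has dimension $d=n-q+|R|\ge1$. By (1), there are $d$ coordinates $J$ with $|z|\le n|z_J|$ on this kernel. Together with (a), this shows that the columns of $A_{-R}(x^0)$ outside $J$ form a matrix whose inverse has norm $\lesssim1$.

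The implicit function theorem now gives a chart $\psi$ of $M_R$, defined on a ball of radius $r_0\gtrsim1$ about $x_J^0$. It satisfies $\psi(t)_J=t$, takes values in $B_2$, and covers the part of $M_R$ within distance $r_0$ of $x^0$. The norm and Lipschitz constant of its derivative are $\lesssim1$.

By (6), we can choose $a\gtrsim1$ so that all regular solutions in the cube lie within $r_0/4$ of $x^0$. Take $s\le r_0/4$. Fix also the coordinates of $c_i$ outside $J$, for $i\in Z$. For $i\in Z\cap R$, write

$$F_i(\psi(t))=G_i(t)+\langle c_{i,J},t\rangle.$$

The functions $G_i$ are now fixed, and their gradients have Lipschitz constants $\lesssim1$. On the event, (7) gives

$$|c_{i,J}+\nabla G_i(\bar x_J)|\lesssim s.\tag{8}$$

We claim that $(c_{i,J})_{i\in Z}\in\mathbb R^{2d}$ lies within $N^Cs$ of a fixed $N^C$-Lipschitz image of a $d$-dimensional ball of radius $\lesssim1$. For $|R|\ge2$, this is (8).

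For $R=\{i\}$, write $p(\psi(t))=G_0(t)+\langle c_{0,J},t\rangle$. The function $G_0$ is a maximum of functions with uniformly Lipschitz gradients. Hence $G=G_0+\frac\Lambda2|\cdot|^2$ is convex for some $\Lambda\lesssim1$. Extend $G$ by $+\infty$ outside the domain of the chart.

At the local minimizer $t$ given by (c), we have $\Lambda t-c_{0,J}\in\partial G(t)$. We use Minty's parametrization [12]. With $\zeta=(\Lambda+1)t-c_{0,J}$,

$$t=\operatorname{prox}_G(\zeta),\qquad c_{0,J}=(\Lambda+1)\operatorname{prox}_G(\zeta)-\zeta.$$

The proximal map is nonexpansive, $|\zeta|\lesssim1$, and $|t-\bar x_J|\le s$. Together with (8), this proves the claim.

The event is therefore covered by $(N^C/s)^d$ cubes of side $N^Cs$ in $\mathbb R^{2d}$. Its conditional probability is at most $(N^Cs/a^2)^d$. Since $d\ge1$ and there are polynomially many $R$, a sufficiently small $s\gtrsim1$ completes the proof. □

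Put $\operatorname{viol}(y)=\sum_{i\le q}|F_i(y)|+\sum_{i>q}F_i(y)^+$.

**Theorem 2.** *Under (H1) and (H2), there are $1\le K\lesssim1$ and $1\ge\kappa\gtrsim1$ such that the following holds with probability at least $1-\eta$. Either $(P_\theta)$ is infeasible, or it has a unique solution $\bar x$ and*

$$F_0(y)+K\operatorname{viol}(y)\ge V+\kappa|y-\bar x|^2\qquad(y\in B_2).\tag{9}$$

*Proof.* We discard a bounded number of events of probability at most $\eta$. Dividing $\eta$ by an absolute constant then gives the stated bound.

By Theorem 1 and Lemma 3, we may assume that $\theta$ is regular and that $\sigma_{30}(\bar x)$ is at least a threshold $\gtrsim1$. Suppose that such a threshold has been found for $\sigma_{k+1}(\bar x)$, where $2\le k\le29$. Proposition 3(ii) and Lemma 4 give one for $\sigma_k(\bar x)$. After at most 28 steps,

$$\sigma_2(\bar x)\ge\ell,\qquad 1\ge\ell\gtrsim1.$$

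Choose $s\gtrsim1$ from Lemma 4 for the threshold $\ell/(4q)$, and discard the event of that lemma. We may decrease $s$, so we take it small relative to $\ell$.

Suppose that some $y\in B_3$ satisfies

$$p(y)+K|H(y)|<V.\tag{10}$$

Then $|H(y)|\le2L/K$, and (5) gives $|y-\bar x|\lesssim K^{-1/30}$. We take $K$ to be a sufficiently large power of $N$.

If $\sigma_1(\bar x)\ge s$, a contraction argument gives a zero $\hat y$ of $H$ with $|\hat y-y|\lesssim|H(y)|$. Then $V=W\le p(\hat y)\le p(y)+N^C|H(y)|$, which contradicts (10). Hence $\sigma_1(\bar x)<s$.

Since $\sigma_2(y)\ge\ell/2$, Proposition 3(iii) provides a row $i$ and a point $y_1\in M_i$ with

$$|y_1-y|+|F_i(y_1)|\lesssim|H(y)|.$$

For large $K$, we have $|y_1-\bar x|\le s/2$, and $A_{-i}(\bar x)$ has least singular value at least $\ell/(4q)$. With $K'=KN^{-C}$, (10) gives

$$p(y_1)+K'|F_i(y_1)|<V.$$

Choose $w$ strictly between $p(y_1)$ and $V-K'|F_i(y_1)|$. Let $S$ be the component of $M_i\cap\{p<w\}$ that contains $y_1$.

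Suppose that $\operatorname{diam}S<s/2$. Near $\bar x$, the set $M_i$ is a manifold. So $S$ is relatively open, and $p=w$ on its relative boundary. The minimum of $p$ over the closure of $S$ is then attained in $S$. This is a local minimizer on $M_i$ within distance $s$ of $\bar x$, which we have excluded.

Thus $\operatorname{diam}S\ge s/2$, and (4) holds with parameter $K'$. By Lemma 1, this has probability $\lesssim1/(s\sqrt{K'})$, which is at most $\eta$ for large polynomial $K$.

Outside the discarded events, $p+K|H|\ge V$ on $B_3$. Taking $K\ge K_0$, we obtain $F_0+K\operatorname{viol}\ge V$ on $B_2$. Proposition 1(ii) supplies the quadratic term. □

## 6. Exact penalty representation for differentiable augmenting functions

Call $\theta$ *good* if $(P_\theta)$ is feasible and (9) holds. Define

$$\mathcal L(y,v)=F_0(y)+\sum_{i=1}^mv_iF_i(y),\qquad\mathcal V=[-2K,2K]^q\times[0,2K]^{m-q},$$

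$$\Phi(y)=\max_{v\in\mathcal V}\mathcal L(y,v)=F_0(y)+2K\operatorname{viol}(y),\qquad M=L(1+2mK).$$

For $v\in\mathcal V$, the norm and Lipschitz constant of $\nabla_y\mathcal L(\cdot,v)$ are at most $M$. For good $\theta$, the point $\bar x$ is an interior minimizer of $F_0+K\operatorname{viol}$. It therefore has a Karush–Kuhn–Tucker (KKT) multiplier with entries at most $K$ in absolute value.

Introduce the sets of approximate solutions and approximate multipliers

$$S_\epsilon=\{y\in B_2\mid\Phi(y)\le V+\epsilon\},$$

$$D_\epsilon=\Big\{v\in\mathcal V\ \Big|\ |\nabla_y\mathcal L(\bar x,v)|^2-\sum_iv_iF_i(\bar x)\le\epsilon\Big\}.$$

By (9), $S_\epsilon$ lies within $\sqrt{\epsilon/\kappa}$ of $\bar x$. Taylor's inequality gives

$$\mathcal L(y,v)\ge V-\epsilon-M|y-\bar x|^2\qquad(y\in B_2,\ v\in D_\epsilon).\tag{11}$$

Diameters in the next lemma are taken in the maximum norm.

**Lemma 5.** *For each $1\ge\nu\gtrsim1$ there is $1\ge\epsilon\gtrsim1$ with $\Pr(\theta\text{ is good and }\operatorname{diam}D_\epsilon\ge\nu)\le\eta$.*

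*Proof.* Write $\epsilon=h^2$ and $E=h^{5/3}$, where $h\le1$. Fix a coordinate $i$ in which $D_\epsilon$ has width at least $\nu$.

*Case 1: $\operatorname{diam}S_E\ge h$.* Fix a coordinate $j$ in which $S_E$ has width at least $h$. Let $T(\theta)$ consist of the $\xi$ for which $S_E$ contains points $y^\pm$ with $\pm(y_j^\pm-\xi)\ge h/3$. We pivot rows $0$ and $i$.

Take $\theta,\theta'\in\mathcal B_\xi$ differing by such a pivot. Since $\Phi+\frac M2|\cdot|^2$ is convex, the segment $[y^-,y^+]$ meets the hyperplane $y_j=\xi$ at a point $z$ with $\Phi(z)\le V+N^CE$. Define $z'$ in the same way.

The functions $\Phi$ and $\Phi'$ agree on the hyperplane. Hence $|V-V'|\lesssim E$ and $\Phi(z')\le V+N^CE$. By (9), $z'$ lies within $N^C\sqrt E$ of $\bar x$, and so do $y'^\pm$.

For $v\in D_\epsilon$ and $y=y'^\pm$, (11) gives

$$V-N^CE\le\mathcal L(y,v)\le V'+E-(\gamma_0+v_i\gamma_i)(y_j-\xi).$$

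Using both signs, we find $|\gamma_0+v_i\gamma_i|\lesssim E/h$. Two values of $v_i$ at distance at least $\nu$ confine $\gamma$ to a parallelogram of area $\lesssim E^2/h^2$. By Proposition 2, this case has probability $\lesssim E^2/h^3=h^{1/3}$.

*Case 2: $\operatorname{diam}S_E<h$.* Vary only $b_i$. Consider two values $b_i$ and $b_i'=b_i+t$ of this case, with $0<t\le E/(4K)$. Since $|\Phi-\Phi'|\le2Kt$, we have $\bar x'\in S_E$. Hence $|\bar x-\bar x'|^2\le nh^2$.

For $v\in D_\epsilon$ and $v'\in D_\epsilon'$, apply (11) to each problem at the other solution:

$$V-(1+nM)h^2\le V'+v_it,\qquad V'-(1+nM)h^2\le V-v_i't.$$

Thus $v_i'-v_i\le\nu/2$ whenever $t\ge t_0:=4(1+nM)h^2/\nu$. The largest $i$th coordinate in $D_\epsilon'$ is then at least $\nu/2$ below the largest one in $D_\epsilon$.

A window of length $E/(4K)$ therefore contains at most $1+8K/\nu$ values of this case that are $t_0$-separated. This case has probability $\lesssim t_0/E\lesssim h^{1/3}$.

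Sum over $i$ and $j$, and choose a sufficiently small $h\gtrsim1$. □

**Lemma 6.** *Let $\tau=\kappa\delta\eta/(nmL)$. Except with probability $4\eta$, a feasible problem has a unique solution with a KKT multiplier $\lambda$ such that $\|\lambda\|_\infty\le K+\tau$ and $\lambda_i\ge\tau$ for every active inequality.*

*Proof.* Fix the coefficients of a feasible constraint system, and let $G$ be the set of good $c_0$. By (9), the solution $\bar x(c)$ is $1/(2\kappa)$-Lipschitz on $G$. Let $I(c)$ be the set of active inequalities, and put

$$\Theta(c)=c-\tau\sum_{i\in I(c)}\nabla F_i(\bar x(c)).$$

For feasible $y$ and $i\in I(c)$, we have $\langle\nabla F_i(\bar x),y-\bar x\rangle\le\frac L2|y-\bar x|^2$. Since $\tau mL/2<\kappa$, the point $\bar x(c)$ remains the unique solution when $c$ is replaced by $\Theta(c)$. Its multipliers for the active inequalities increase by $\tau$.

In particular, different active sets have disjoint images under $\Theta$. For each fixed active set, $\Theta$ differs from the identity by an $\eta/(2n)$-Lipschitz map. Hence

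$$\operatorname{vol}\Theta(G)\ge(1-\eta)\operatorname{vol}G.$$

Points move by at most $\delta\eta/n$. So the part of $\Theta(G)$ outside the cube $[-\delta,\delta]^n$ has at most $2\eta$ times the volume of the cube. Integrate over the constraint coefficients and use Theorem 2. □

**Theorem 3.** *Under (H1) and (H2), there is $P\lesssim1$ such that the following holds with probability at least $1-\eta$. Either $(P_\theta)$ is infeasible, or it has a unique solution $\bar x$ and a unique KKT multiplier $\lambda$, with $|\lambda|\le P$, and:*

*(i) the matrix whose rows are the gradients of the equalities and the active inequalities has full row rank, with least singular value at least $1/P$;*

*(ii) $\max\{\lambda_i,-F_i(\bar x)\}\ge1/P$ for every $i>q$;*

*(iii) for every admissible pair $(y,u)$,*

$$F_0(y)+\langle\lambda,u\rangle+P\min\{|u|^2,|u|\}\ge V+|y-\bar x|^2/P.\tag{12}$$

*Proof.* Let $\mathcal G$ be the event that $\theta$ is good, that the conclusion of Lemma 6 holds, and that $\operatorname{diam}D_\epsilon<\tau$. Here $\epsilon$ is given by Lemma 5 with $\nu=\tau$. A feasible parameter lies outside $\mathcal G$ with probability at most $6\eta$.

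(i) Let $\theta\in\mathcal G$. Take $v\ne\lambda$ with $v_i\ge0$ for the inactive inequalities, and put

$$e_1=|\nabla_y\mathcal L(\bar x,v)|,\qquad e_2=-\sum_iv_iF_i(\bar x)\ge0,\qquad t=\tau/\|v-\lambda\|_\infty.$$

The point $\lambda+t(v-\lambda)$ belongs to $\mathcal V$. It is at distance $\tau$ from $\lambda\in D_\epsilon$, so it is not in $D_\epsilon$. Therefore $t^2e_1^2+te_2>\epsilon$, which implies $t(e_1+e_2)\ge\epsilon/2$. Thus

$$|v-\lambda|\lesssim|\nabla_y\mathcal L(\bar x,v)|-\sum_iv_iF_i(\bar x).\tag{13}$$

Taking $v-\lambda$ supported on the active constraints proves (i), and with it the uniqueness of $\lambda$.

(iii) Put $d=y-\bar x$. The function $\mathcal L(z,v)+\frac M2|z-y|^2$ is convex in $z\in B_2$ and affine in $v\in\mathcal V$. The minimax theorem and (9) give $v\in\mathcal V$ such that

$$\mathcal L(z,v)+\tfrac M2|z-y|^2\ge V+\tfrac\kappa2|d|^2\qquad(z\in B_2).\tag{14}$$

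Substitute $z=\bar x-\nabla_y\mathcal L(\bar x,v)/(3M)$, which lies in $B_2$. Taylor's inequality yields

$$e_1^2/(6M)+e_2\le M|d|^2.$$

By (13), $|v-\lambda|\lesssim|d|$. Taking $z=y$ in (14), we obtain

$$F_0(y)+\langle\lambda,u\rangle\ge V+\tfrac\kappa2|d|^2-N^C|d||u|\ge V+\tfrac\kappa4|d|^2-N^C|u|^2.$$

By (9), the left side is also at least $V+\kappa|d|^2-N^C|u|$. This proves (12).

(ii) Active inequalities are covered by Lemma 6. Fix $i>q$, and let $\mathcal B_i$ be the part of $\mathcal G$ on which $-t\le F_i(\bar x)<0$, where $t\le1$. Replace $c_0$ by

$$c_0'=c_0-\tfrac\tau2\nabla F_i(\bar x).$$

Suppose that $\theta\in\mathcal B_i$ and $\theta'\in\mathcal G$. By (9) and the feasibility of $\bar x'$,

$$0\ge F_0'(\bar x')-F_0'(\bar x)\ge\tfrac\kappa2|\bar x'-\bar x|^2-\tau t/2.$$

Let $v$ be $\lambda$ with its $i$th entry raised from $0$ to $\tau/2$. Then $\nabla_y\mathcal L'(\bar x,v)=0$. So (13) for $\theta'$ gives

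$$|v-\lambda'|\lesssim|\bar x'-\bar x|+t\lesssim\sqrt t.$$

But $\lambda_i'$ is either $0$ or at least $\tau$. For a sufficiently small $t\gtrsim1$, this is a contradiction.

The shift thus maps $\mathcal B_i$ to feasible parameters outside $\mathcal G$. The volume estimates in Lemma 6 give $(1-\eta)\Pr(\mathcal B_i)-2\eta\le6\eta$. Sum over $i$, and replace $\eta$ by $\eta/(22m)$. □

**Corollary 1.** *Let $\phi$ be convex on an open interval $J\ni0$, with $\phi(0)=0$ and $\phi(t)\ge c\min\{t^2,|t|\}$ for some $c>0$. Define*

$$\rho(u,v,r)=\langle u,v\rangle+\frac wr\sum_{i=1}^m\phi(ru_i),\qquad U(r)=\{u\mid ru_i\in J\text{ for all }i\}.$$

*In the feasible alternative of Theorem 3, $\lambda$ supports an exact penalty representation with threshold $1$ whenever $w\ge mP/c$. If $\phi(t)\ge ct^2$, one may instead take $w=1$ and the threshold $P/c$.*

*Proof.* In both cases,

$$\rho(u,\lambda,r)\ge\langle\lambda,u\rangle+P\min\{|u|^2,|u|\}.$$

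By (12), $l(y,\lambda,r)\ge V+|y-\bar x|^2/P$. Taking $u=0$ gives $l(\bar x,\lambda,r)\le V$. □

This covers the quadratic function $t^2/2$, the barriers $-\log(1-t^2)$ and $-\log(1-t)-t$, and the Lipschitz functions $\sqrt{1+t^2}-1$ and $\log\cosh t$. For the last two, the increment of $\rho$ in $r$ stays bounded as $r\to\infty$. This is the noncoercive situation admitted in [19].

The next corollary concerns the classical method of multipliers, with its subproblems solved globally.

**Corollary 2.** *Start from $v^0=0$. Let $(x^k,u^k)$ minimize*

$$F_0(y)+\langle v^k,u\rangle+\tfrac r2|u|^2$$

*over admissible pairs, and set $v^{k+1}=v^k+ru^k$. There is $\bar r\lesssim1$ such that, in the feasible alternative of Theorem 3 and for every fixed $r\ge\bar r$,*

$$|v^k-\lambda|\le2^{-k}P,\qquad|x^k-\bar x|\le2^{-k}.$$

*Proof.* Suppose that $e=|v^k-\lambda|\le P$. Comparison with $(\bar x,0)$ and (12) give

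$$|x^k-\bar x|^2/P+(r/2-P)|u^k|^2\le e|u^k|.$$

For $r\ge4P$, it follows that $|u^k|\le4e/r$ and $|x^k-\bar x|^2\le4Pe^2/r$. In particular $|v^{k+1}|\le6P$, and $x^k$ is interior to $B_2$ when $r$ is large.

The optimality conditions of the subproblem are

$$\nabla_y\mathcal L(x^k,v^{k+1})=0,\qquad v_i^{k+1}\ge0,\quad v_i^{k+1}\big(F_i(x^k)-u_i^k\big)=0\quad(i>q).$$

Hence (13) gives $|v^{k+1}-\lambda|\lesssim|x^k-\bar x|+|u^k|\lesssim e/\sqrt r$. Choose $\bar r$ so that $|v^{k+1}-\lambda|\le e/2$ and $|x^k-\bar x|\le e/P$, and use induction. □

**Remark 2.** Theorem 3 also applies to systems of equations. Take $q=n$ and add a perturbed ball constraint. With probability at least $1-\eta$, if the perturbed system has any root in the ball, then it has one at which the inverse Jacobian has norm at most $N^C$. The bound does not depend on the number of roots.

## 7. Conclusions

For bounded $C^{1,1}$ problems with equality and inequality constraints, a random affine perturbation yields, with high probability, either infeasibility or an exact penalty representation with polynomial parameters. The representation holds for differentiable augmenting functions, including barrier and noncoercive ones.

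The results concern global solutions of the perturbed problem, and they require all linear coefficients to be perturbed. The exponents are absolute but large, and we have not optimized them. Corollary 2 counts global minimizations of nonconvex subproblems, so it is not a polynomial-time algorithm.
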